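\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\title{A short proof of the limiting search cost distribution\\
for the move-to-front rule with iid weights of finite mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A list of $n$ files with iid nonnegative weights of finite positive mean is
updated by the move-to-front rule. Barrera, Huillet and Paroissin found the
limiting distribution of the stationary search cost divided by $n$. We give a
short, self-contained proof of their theorem. Once the probability is biased by
the total weight, the search cost is exactly a mixed binomial variable whose
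mixing distribution does not depend on $n$. The law of large numbers removes the
bias, so this mixing distribution is the limit. Some examples follow.
\end{abstract}

\section{Introduction and model}\label{sec:intro}

The move-to-front rule \cite{tsetlin,mccabe} maintains a list of $n$ files that
receives a stream of independent requests. Each requested file is put at the
head of the list, and the other files keep their relative order. The successive
orders form a Markov chain, which we observe at equilibrium.

The request probabilities are random here. Let $\omega=(\omega_i)_{i\geqslant1}$
be iid nonnegative weights, and put
\[
\mu=\EE[\omega_1],\qquad \phi(t)=\EE[e^{-t\omega_1}],\qquad
p_0=\PP(\omega_1=0),\qquad W_n=\sum_{i=1}^n\omega_i .
\]
We assume throughout that $0<\mu<\infty$. Given the weights, file $i$ is
requested with probability $p_i=\omega_i/W_n$. The search cost
$S_n\in\{0,\dots,n-1\}$ is the number of files in front of the next requested
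one when the chain is stationary. On the event $\{W_n=0\}$, which has
probability $p_0^n\to0$, nothing is requested and we set $S_n=0$.

Limits of the search cost for deterministic weights go back to Fagin
\cite{fagin} and Fill \cite{fill}. For the present model, Barrera, Huillet and
Paroissin \cite{bhp} showed that $S_n/n$ converges in distribution, and they
expressed the limiting density in terms of $\phi$. Barrera and Fontbona
\cite{bf} and Hattori and Hattori \cite{hh} later met the same limit in more
general studies, which also cover the transient regime.

In section \ref{sec:limit} we prove an identity valid for every $n$ and deduce
the theorem of \cite{bhp} from it, under the original hypotheses. The identity
also gives explicit error bounds when the weights have finite variance. In
section \ref{sec:ex} we apply it to three distributions of the weights.

\section{Limiting search cost distribution}\label{sec:limit}

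The proof in \cite{bhp} starts from the main theorem of Barrera and Paroissin
\cite{bp}, which represents the Laplace transform of $S_n$ as
\begin{equation}\label{eq:bp}
n\int_0^\infty\!\!\int_t^\infty\phi''(r)
\bigl[\phi(r)+e^{-s}(\phi(r-t)-\phi(r))\bigr]^{n-1}\,dr\,dt .
\end{equation}
It localizes the inner integral near $r=t$, bounds it from both sides, passes to
the limit under the outer integral and applies the continuity theorem. In
\cite{bf}, Laplace transforms are handled through a law of large numbers for
random partitions, set in a Wasserstein space. In \cite{hh}, where the limiting
law of the weights has no atom at $0$, the formula is deduced from a
hydrodynamic limit for the joint empirical measure of weights and positions.

We use none of these results. Formula \eqref{eq:bp} is replaced by the following
identity. On $(0,\infty)$ the function $\phi$ is smooth, with $\phi'<0$ and
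$\phi''(t)=\EE[\omega_1^2e^{-t\omega_1}]$. Hence $x=1-\phi(t)$ is a smooth
increasing change of variable from $(0,\infty)$ onto $(0,1-p_0)$, and we may
define
\begin{equation}\label{eq:f}
f_S(x)=-\frac1\mu\,
\frac{\phi''\bigl(\phi^{-1}(1-x)\bigr)}{\phi'\bigl(\phi^{-1}(1-x)\bigr)}
\quad\text{for } 0<x<1-p_0,\qquad f_S(x)=0\quad\text{otherwise.}
\end{equation}

\begin{thm}\label{thm:id}
For iid nonnegative weights with $0<\mu<\infty$, the function $f_S$ is a
probability density. Let $S$ have this density and, given $S$, let $B_n$ be
binomial with parameters $(n-1,S)$. Then, for every $n\geqslant1$ and every real
function $g$ on $\{0,\dots,n-1\}$,
\begin{equation}\label{eq:id}
\EE\Bigl[\frac{W_n}{n\mu}\,g(S_n)\Bigr]=\EE[g(B_n)] .
\end{equation}
\end{thm}

Since $W_n/(n\mu)$ is close to $1$ and $B_n/n$ is close to $S$, this leads to
the main theorem.

\begin{thm}[Barrera, Huillet and Paroissin \cite{bhp}]\label{thm:main}
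For iid nonnegative weights with $0<\mu<\infty$,
\[
\frac{S_n}{n}\xrightarrow[n\to\infty]{d}S ,
\]
where $S$ has the density \eqref{eq:f}.
\end{thm}

\begin{rem}
The tools in the proof are classical. The description of the list by exponential
ages is the Poisson embedding of Fill and Holst \cite{fh}. Pitman and Tran
\cite[section 3]{pt} study size-biased permutations through the same iid pairs
of weights and ages, with the same change of variable. Olmos, Graham and
Simonian \cite{ogs} tag one file and treat the others as an independent
environment, in a different request model where the miss probability is defined
as a ratio of expectations. What we add is the observation that the factor $W_n$
makes the limiting density appear exactly, for every $n$.
\end{rem}

\begin{proof}[Proof of theorem \ref{thm:id}]
We first describe the list. Fix the weights, with $W_n>0$, and index the
stationary chain by all the integers. Write the past requests, from the most
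recent one backwards, on the successive points of an independent Poisson process
of rate $W_n$ on $(0,\infty)$. These labels are iid with law $(p_i)$. By Poisson
thinning \cite[section 5.1]{kingman}, the points labelled $1,\dots,n$ form
independent Poisson processes of rates $\omega_1,\dots,\omega_n$. Their first
points $T_1,\dots,T_n$, the ages of the files, are therefore independent
exponential variables with these rates. We put $T_i=\infty$ whenever
$\omega_i=0$. If $\omega_i>0$, the files in front of file $i$ are those
requested more recently, and their number is
\[
R_i=\#\{j\leqslant n: T_j<T_i\}.
\]

Now let the weights be random. The pairs $(\omega_i,T_i)$ are iid, and
$\PP(T_i<t)=1-\phi(t)$. Given all these pairs, the next request is for file $i$
with probability $\omega_i/W_n$. Multiplying by $W_n$ cancels the denominator
and discards the event $\{W_n=0\}$. So, by symmetry,
\begin{equation}\label{eq:tag}
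\EE[W_n\,g(S_n)]=\sum_{i=1}^n\EE[\omega_i\,g(R_i)]=n\,\EE[\omega_1\,g(R_1)] .
\end{equation}
Given $\omega_1>0$ and $T_1=t$, the count $R_1$ is binomial with parameters
$(n-1,1-\phi(t))$. Let $G(x)$ be the mean of $g$ under the binomial law with
parameters $(n-1,x)$. By linearity we may assume $g\geqslant0$. Integrating
against the conditional density $\omega_1e^{-t\omega_1}$ of $T_1$, then using
Tonelli's theorem and putting $x=1-\phi(t)$, we get
\begin{align*}
\EE[\omega_1\,g(R_1)]
&=\EE\Bigl[\int_0^\infty\omega_1^2e^{-t\omega_1}\,G(1-\phi(t))\,dt\Bigr]\\
&=\int_0^\infty\phi''(t)\,G(1-\phi(t))\,dt
=\mu\int_0^1G(x)f_S(x)\,dx .
\end{align*}
The choice $g=1$ shows that the nonnegative function $f_S$ has integral $1$. For
general $g$ the last integral is then $\EE[g(B_n)]$, and \eqref{eq:tag} gives
\eqref{eq:id}.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
Let $h$ be continuous on $[0,1]$. By \eqref{eq:id} with $g(k)=h(k/n)$,
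\begin{equation}\label{eq:err}
\bigl|\EE[h(S_n/n)]-\EE[h(B_n/n)]\bigr|
\leqslant\|h\|_\infty\,\EE\Bigl|1-\frac{W_n}{n\mu}\Bigr| .
\end{equation}
The right-hand side tends to $0$, because averages of iid integrable variables
converge in $L^1$ to their mean. Moreover $B_n/n\to S$ in distribution, since
\begin{equation}\label{eq:var}
\EE\bigl[(B_n/n-S)^2\bigr]=\frac{\EE[(n-1)S(1-S)+S^2]}{n^2}\leqslant\frac1n .
\end{equation}
Hence $\EE[h(S_n/n)]\to\EE[h(S)]$.
\end{proof}

One can see where the saving comes from. Without the factor $W_n$, equation
\eqref{eq:tag} becomes $\EE[g(S_n)]=n\,\EE[\omega_1g(R_1)/W_n]$ (take $p_0=0$
for simplicity). The denominator ties all the weights together. Separating them
by $1/W_n=\int_0^\infty e^{-uW_n}du$ gives, for $g(k)=e^{-sk}$, the double
integral \eqref{eq:bp} with $r=t+u$. The asymptotic analysis of the inner
integral thus serves only to replace $W_n$ by $n\mu$, which \eqref{eq:err} does
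in one line.

The same proof measures the speed of convergence.

\begin{coro}\label{coro:rate}
Suppose in addition that the weights have finite variance $\sigma^2$. For every
$A\subset\{0,\dots,n-1\}$ and every $1$-Lipschitz function $h$ on $[0,1]$,
\[
|\PP(S_n\in A)-\PP(B_n\in A)|\leqslant\frac{\sigma}{2\mu\sqrt n},
\qquad
\bigl|\EE[h(S_n/n)]-\EE[h(S)]\bigr|\leqslant\frac{\sigma+2\mu}{2\mu\sqrt n}.
\]
\end{coro}

\begin{proof}
The Cauchy--Schwarz inequality gives
$\EE|1-W_n/(n\mu)|\leqslant\sigma/(\mu\sqrt n)$. For the first bound, apply
\eqref{eq:id} to $g=\mathbf 1_A-\frac12$. For the second, subtract $h(\frac12)$
from $h$ so that $\|h\|_\infty\leqslant\frac12$, and combine \eqref{eq:err} with
\eqref{eq:var}.
\end{proof}

These results apply to the least-recently-used strategy, in which a cache of
size $k$ holds the first $k$ files of the move-to-front list. The probability of
a cache miss is $\pi_k=\PP(S_n\geqslant k)$. For $0<x<1-p_0$ and
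$t=\phi^{-1}(1-x)$, our change of variable gives
\begin{equation}\label{eq:tail}
\PP(S>x)=\frac1\mu\int_t^\infty\phi''(u)\,du=-\frac{\phi'(t)}{\mu}.
\end{equation}
As $S$ has no atom, this is the limit of $\pi_k$ when $k/n\to x$, in agreement
with \cite{bf,hh}.

\section{Examples}\label{sec:ex}

In the first two examples the factor $W_n/(n\mu)$ can be dropped from
\eqref{eq:id}, which then gives the distribution of $S_n$ itself. The third
shows that this is not always so.

\begin{ex}
Let all the weights equal $1$. Then $\phi(t)=e^{-t}$ and $S$ is uniform on
$(0,1)$. Since $W_n=n\mu$, the search cost has the law of $B_n$, which is
uniform on $\{0,\dots,n-1\}$.
\end{ex}

\begin{ex}
Let the weights be Gamma variables with shape $\alpha>0$, so that $\mu=\alpha$
and $\phi(t)=(1+t)^{-\alpha}$. Then
\[
f_S(x)=\Bigl(1+\frac1\alpha\Bigr)(1-x)^{1/\alpha},\qquad 0<x<1 .
\]
For Gamma weights, $W_n$ is independent of $(p_1,\dots,p_n)$, hence of $S_n$. So
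the left-hand side of \eqref{eq:id} equals $\EE[g(S_n)]$, and $S_n$ is
beta-binomial with parameters $(n-1;\,1,1+1/\alpha)$ for every $n$. The exact
distribution in this case was obtained in \cite{bhpdir} from properties of
Dirichlet partitions.
\end{ex}

\begin{ex}
Let each weight be $1$ with probability $q\in(0,1)$ and $0$ otherwise. Then
$\mu=q$, $\phi(t)=1-q+qe^{-t}$ and $S$ is uniform on $(0,q)$. For $n=2$ we find
$\PP(S_2=1)=q^2/2$, whereas $\PP(B_2=1)=q/2$. This agrees with \eqref{eq:id},
because $W_2/(2\mu)=1/q$ on the event $\{S_2=1\}$.
\end{ex}

In all three examples $S$ is stochastically dominated by a uniform variable on
$(0,1)$. It was conjectured in \cite{bhp} that this always holds, and
\eqref{eq:tail} confirms it whenever $0<\mu<\infty$. Indeed, for $0<x<1-p_0$ and
$t=\phi^{-1}(1-x)$,
\[
\PP(S>x)-(1-x)=-\frac{\phi'(t)}{\mu}-\phi(t)
=\frac1\mu\,\EE\bigl[(\omega_1-\mu)(e^{-t\omega_1}-e^{-t\mu})\bigr]\leqslant0 ,
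\]
while $\PP(S>x)=0$ for $x\geqslant1-p_0$. We claim no priority for this
comparison: its analogue for finite $n$ and positive request probabilities can
be found in \cite[corollary A.4]{long}.

\end{document}
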